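# Optimal Expected Query Time for Every Gap Profile: Learned Indexes and Scale Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned indexes are fast on some datasets and slow on others. Existing measures of this difficulty, such as the Rényi entropy of the key distribution, bound the cost of particular designs. Existing lower bounds for learned indexes also apply only to particular architectures. Neither tells us when a dataset is hard for all indexes.

We study static arrays of $n$ integer keys of $O(\log n)$ bits, where a query picks a uniform gap between consecutive keys and a uniform point in it. The *gap profile* of an array is the histogram of the binary magnitudes of its gaps in each block of $\sqrt n$ gaps. For every profile of an array spanning less than half of the key universe, we prove that the optimal expected query time on the hardest array with that profile is $\Theta(1+H)$. Here $H$ is the entropy of a gap's order of magnitude, in base about $\log n$, given its block. A single index of $O(n\log^\varepsilon n)$ bits attains this bound. No zero-error cell-probe data structure of $n\operatorname{polylog} n$ words improves on it, even if designed for the profile. We deduce that, for keys of at least $2\log n+2$ bits and distributions within Rényi divergence $\rho\le\log n$ of uniform, the minimax expected time with linear space is $\Theta(1+\log(1+\rho/\log\log n))$. The previous bound for learned indexes was $O(1+\rho)$.

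## 1 Introduction

Point and range queries over a sorted attribute both reduce to computing the rank of a value among the stored keys. Binary search does this in logarithmic time on any data. Learned indexes [13] try to do better by fitting a model to the keys. They often succeed, but their advantage varies widely between datasets [14]. A theory of learned indexes should identify the property of the data behind this variation, and say whether a better design could remove it.

On the side of upper bounds, Zeighami and Shahabi [20] proved sublogarithmic expected query time for independent keys with a bounded density. Croquevielle, Yang, Liang, Hadian and Heinis [9] dispensed with independence and obtained expected time $O(1+\rho)$ in linear space, where $\rho$ is the Rényi divergence of order 2 between the key distribution and the uniform one. They proposed the underlying Rényi entropy as a measure of difficulty. They also asked for lower bounds, and suggested that rate-distortion theory could play a role.

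The lower bounds for learned indexes in [2, 8] concern piecewise models followed by a comparison-based search. The predecessor lower bounds of Pătraşcu and Thorup [15, 16] hold for all data structures, but they depend only on the number of keys, the key and word lengths, and the space. They do not distinguish easy datasets from hard ones of the same size.

In this work, we give a bound that depends on the data and holds for all data structures. We consider keys of $O(\log n)$ bits and queries that follow the data. Write down the order of magnitude of each gap between consecutive keys, in base about $\log n$, and call it the *scale* of the gap. The *scale entropy* $H$ is the entropy of the scale of a random gap, given its approximate position in the array. We construct an index with expected query time $O(1+H)$. Conversely, take any array that spans less than half of the universe, and any zero-error index of near-linear size. We show that the gaps can be rearranged locally, and resized by factors below two, so that the index needs time $\Omega(H)$.

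Thus constant expected time can be guaranteed for a gap profile exactly when its scale entropy is bounded. Skew and heavy tails cost nothing in themselves. The cost comes from gaps of many different orders of magnitude lying close together. Up to an additive constant, $H$ is a rate-distortion function of the logarithmic gap length, which bears out the suggestion in [9]. Our results also determine the optimal dependence on $\rho$, which is logarithmic rather than linear.

The main technical contribution is the lower bound. Building on the probe elimination of [15, 16], we remove half a probe in expectation per round while preserving the input distribution and the answers exactly. The hard inputs can use any prescribed, well-separated gap sizes. This allows us to assemble them from the gaps of an arbitrary array.

## 2 Preliminaries

### 2.1 Data

Logarithms are binary and intervals are sets of integers. An interval is *aligned* if it has the form $[z2^j,(z+1)2^j)$. We fix an integer constant $c\ge1$ and assume that the word length satisfies $w\le c\log n$.

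An array $A$ consists of keys $0\le X_0<\dots<X_n<2^w$. Its *gaps* are the intervals $G_i=[X_{i-1},X_i)$ for $1\le i\le n$. The *exponent* of $G_i$ is $e_i=\lfloor\log|G_i|\rfloor$. We group consecutive gaps into *blocks* of $B=\lceil\sqrt n\rceil$, of which the last may be incomplete.

The *gap profile* of $A$ lists the multiset of exponents in each block. We write $\mathcal C(A)$ for the set of arrays with the same profile as $A$.

Let $\lambda$ be an integer with $\log w\le\lambda\le w$. It will represent the available space, and the main case is $\lambda=\lceil\log w\rceil$. The *scale* of $G_i$ is $s_i=\lfloor e_i/\lambda\rfloor$. Let $b(i)$ be the block of $G_i$, and let $p_b(s)$ be the fraction of the gaps in block $b$ that have scale $s$. The *scale entropy* is

$$H_\lambda(A)=\frac1n\sum_{i=1}^n\log\frac1{p_{b(i)}(s_i)}.$$

It depends only on the profile and can be computed in one pass over $A$.

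### 2.2 Learning Problem

The task is to compute $\mathbf{rank}(q)$, the number of keys that are at most $q$. It equals $i$ for $q\in G_i$.

As in the main setting of [9], queries follow the data. For a fixed array, we take this to mean the *matched distribution*

$$f_A(q)=\frac1{n|G_i|}\qquad\text{for } q\in G_i.$$

This distribution interpolates the empirical distribution function linearly between keys. Most such queries need not be keys, as is the case for the endpoints of range queries. Section 4.3.1 considers other query distributions.

We also use the *stochastic model* of [9], with integer keys. There, $n$ keys each have distribution $f$, and the query is an independent draw from $f$. The keys may be dependent and may repeat. Put $\rho_f=\sum_x f(x)^2$. Let $\mathcal F_\rho$ be the set of distributions $f$ that are supported on an interval of some length $U$ with $\log(U\rho_f)\le\rho$.

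### 2.3 Model of Computation

Upper bounds are for the word RAM with $w$-bit words and multiplication. They count the space used in addition to $A$. Construction time is not counted.

Lower bounds are for the cell-probe model. An index stores $A$ in cells of $w$ bits in any way it likes, and computation is free. Query time is one plus the number of cells read. The construction and the query algorithm may share random bits, but answers must always be correct. This covers every exact learned index whose keys and parameters are kept in memory. Unlike [9], we must bound the word length, since otherwise one cell could hold the entire array.

Hidden constants may depend on $c$ and on the constant $\varepsilon$ below, and on nothing else.

## 3 Main Results and LSS Index

### 3.1 Complexity Bounds

The assumptions $w\le c\log n$ and $\log w\le\lambda\le w$ apply throughout.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. There is an index that, on every array $A$, uses $O(n2^{\varepsilon\lambda})$ bits and has expected query time $O(1+H_\lambda(A))$ under $f_A$.*

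**Theorem 2.** *Let $A$ be any array with $X_n-X_0<2^{w-1}$. Consider any zero-error cell-probe index for the arrays in $\mathcal C(A)$ that uses at most $n2^{c\lambda}$ cells. Then there is an array $A'\in\mathcal C(A)$ on which its expected query time under $f_{A'}$ is at least*

$$\frac{H_\lambda(A)}{1600}-O(1).$$

Take $\lambda=\lceil\log w\rceil$ and $A$ as in Theorem 2. The best expected time that can be guaranteed over $\mathcal C(A)$ is then $\Theta(1+H_\lambda(A))$. This holds for every index size from $O(n\log^\varepsilon n)$ bits to $n\operatorname{polylog} n$ words. Larger values of $\lambda$ give the optimal trade-off up to polynomial space.

The next result is the consequence for the stochastic model.

**Theorem 3.** *Let $w\ge2\log n+2$ and $1\le\rho\le\log n$, and put $\tau=1+\log(1+\rho/\log w)$.*

1. *There is an index of $O(n)$ words whose expected query time is $O(\tau)$ for every $f\in\mathcal F_\rho$, under any dependence between the keys.*
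2. *For every zero-error cell-probe index of at most $nw^c$ cells, there is an $f\in\mathcal F_\rho$ for which its expected query time is $\Omega(\tau)$, even with independent keys.*

Theorems 1 and 2 are proved in Section 4. Theorem 3 is derived in Appendix B.

### 3.2 Learned Scale Search Index

The upper bounds are attained by the *Learned Scale Search* (LSS) index. Its model predicts the size of the gap that contains the query. Once that size is known, a few lookups give the rank.

The index performs a binary search on prefix lengths [19], biased by frequency as proposed for routing tables in [18]. Following [4], we implement each step with the result below.

**Fact 4** (Belazzougui, Boldi, Pagh and Vigna [3]; see also [4, Section 5]). *For every fixed $\varepsilon>0$ there is a structure of $O(nw^\varepsilon)$ bits with the following property. Given an aligned interval and access to $A$, it returns in constant time the positions of the first and last keys in the interval, or reports that there are none.*

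Let $C_j(q)$ be the aligned interval of length $2^j$ containing $q$. The operation $\mathrm{Test}(j)$ applies Fact 4 to $C_j(q)$. If there is no key, it returns *low*. Otherwise, let $X_l$ and $X_h$ be the first and last keys. If $X_l\le q<X_h$, it returns *high*. In the remaining cases it ends the query, because the rank is $l$ when $q<X_l$ and $h+1$ when $q\ge X_h$.

The index has four further components.

**Directory.** The first keys of the blocks are stored in a trie with digits of $\lceil(\log n)/4\rceil$ bits. Each node has a full table, whose entries give either a child or a block number. The trie has constant depth and takes $O(n^{3/4})$ words.

**Buckets.** Let $I_b$ be the union of the gaps in block $b$. In the manner of the equal-split index of [9], we cut $I_b$ into at most $K=\lceil B/w\rceil$ buckets of length at most $\delta_b=\lceil|I_b|/K\rceil$. Each bucket stores the gaps that contain its first and last points.

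**Model.** Put $\bar s_b=\lfloor(\log\delta_b)/\lambda\rfloor$. Give each scale $0\le s\le w/\lambda$ the weight

$$\pi_b(s)=\frac{p_b(s)}2+\frac1{8(1+|s-\bar s_b|)^2}. \tag{1}$$

The weights sum to at most 1. By the construction of Gilbert and Moore [11], there is a binary search tree with the scales at its leaves in which $s$ has depth at most $\log(1/\pi_b(s))+2$. We store this tree for each block.

**Child tables.** Put $\eta=\lceil\varepsilon\lambda/2\rceil$. The aligned intervals with lengths $1,2^\eta,2^{2\eta},\dots$ form a tree of degree $2^\eta$. An interval is *branching* if at least two of its children contain keys. For each branching interval, a table maps every child to the nearest nonempty child on its left.

This table is filed under the gap that follows the last key of the first nonempty child. The two ends of that gap lie in different children, so distinct branching intervals use distinct gaps. Two applications of Fact 4 locate the table.

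> **Algorithm 1: Evaluation of the LSS index**
>
> 1. If $q<X_0$, return $0$. If $q\ge X_n$, return $n+1$.
> 2. Run $\mathrm{Test}(0)$, which ends the query if $q$ is a key.
> 3. Find the block $b$ and the bucket of $q$. If one of the bucket's two gaps contains $q$, return its number.
> 4. Descend the search tree of block $b$. To decide whether the scale is at least $s'$, check whether $\mathrm{Test}(\lambda s')$ is low. Let $s$ be the leaf reached.
> 5. Run $\mathrm{Test}(j)$ for all multiples $j$ of $\eta$ with $\lambda s-\eta<j<\lambda(s+1)+\eta$. Let $j$ be the largest one that is low.
> 6. In the table of $C_{j+\eta}(q)$, find the nearest nonempty child to the left of $C_j(q)$. Return the rank of its last key.

## 4 Complexity Proofs and Analysis

### 4.1 Preliminary Results

We first analyze the index, and then define the random objects used in the lower bound.

**Proposition 5.** *The LSS index uses $O(n2^{\varepsilon\lambda})$ bits. It computes the rank of any $q\in G_i$ in time $O(1+\log(1/\pi_{b(i)}(s_i)))$, which is always $O(\log w)$. If $|G_i|\ge\delta_{b(i)}$, the time is $O(1)$.*

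*Proof.* The structure of Fact 4 takes $O(nw^\varepsilon)$ bits and the child tables take $O(n\eta2^\eta)$ bits. Both quantities are $O(n2^{\varepsilon\lambda})$. The other components take $O(n)$ bits.

If $|G_i|\ge\delta_{b(i)}$, then $G_i$ contains an end of the bucket of $q$, so the query ends by step 3.

If $j\le e_i$, then $C_j(q)$ is too short to contain both $X_{i-1}$ and $X_i$, so $\mathrm{Test}(j)$ is not high. If $j>e_i$, then $C_j(q)$ is too long to fit between them, so $\mathrm{Test}(j)$ is not low. A test that does not end the query is therefore low exactly when $j\le e_i$.

Suppose that no test ends the query. Step 4 then reaches $s_i$ within the stated time. Step 5 makes $O(1)$ tests and finds $j\le e_i<j+\eta$. The interval $C_{j+\eta}(q)$ contains $X_{i-1}$ and $X_i$, and they lie on opposite sides of its empty child $C_j(q)$. Hence it is branching, and step 6 finds $X_{i-1}$. ∎

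Since $\pi_b(s)\ge p_b(s)/2$, averaging over $i$ proves Theorem 1.

For the lower bound we may assume that $n$ is large, because $H_\lambda(A)\le\log w$. In particular, $w\ge2^{10}$. Define

$$\beta_t=6\lambda\cdot3^t,\qquad N_t=2^{\beta_t-\beta_{t-1}},\qquad \sigma_t=2^{\beta_t-\beta_0},\qquad R=2^{2\lambda}.$$

A *template* of height $t$ is a complete ordered 8-ary tree of height $t$ with a nonnegative integer label $\ell_v$ at each node $v$. In preorder, each label must be smaller than the preceding one by at least $\beta_t$. Subtrees of templates are again templates.

A *slot of type $v$* is a copy of the interval $[0,2^{\ell_v})$ with random *contents*. Its height is the height of $v$. If $v$ is a leaf, the slot has no contents. If $v$ has height $t\ge1$ and children $v_1,\dots,v_8$, the contents are generated in three steps.

1. Choose $i\in\{1,\dots,8\}$ uniformly.
2. Choose uniformly an aligned subinterval of length $N_t2^{\ell_{v_i}}$, called the *core*.
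3. Cut the core into $N_t$ independent slots of type $v_i$.

The core has length at most $2^{\ell_v-\beta_{t-1}}\le2^{\ell_v}/R$. A slot of height $t$ contains exactly $\sigma_t$ leaf slots. A *query* to the slot is a uniform point $y$ of a uniformly chosen leaf slot. Its *answer* is the type of that leaf slot.

For an internal node $v$, let $\varphi_0=\ell_v$, and let $\varphi_j$ be the smallest label in the subtree of $v_j$. Then $\varphi_0>\dots>\varphi_8$. The numbers $y^{(j)}=\lfloor y/2^{\varphi_j}\rfloor$ are successively longer prefixes of $y$.

**Lemma 6.** *Let $y$ be a query to an internal slot of type $v$, and let $i$ be the chosen child.*

1. *When the contents are random, $y$ is uniform on $[0,2^{\ell_v})$ and independent of $i$.*
2. *The child $i$ and the core determine $y^{(i-1)}$.*
3. *Given the contents and $y^{(i)}$, the lowest $\varphi_i$ bits of $y$ are uniform. All their values give valid queries with the same answer.*

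*Proof.* Given $i$, both the core and the subslot containing $y$ are uniform. By induction, so is the position of $y$ within the subslot. This proves the first claim.

The node that precedes $v_i$ in preorder has label $\varphi_{i-1}\ge\ell_{v_i}+\beta_t$. So the core is an aligned interval of length at most $2^{\varphi_{i-1}}$, which proves the second claim.

The third claim holds because every leaf slot in the core is an aligned interval of length at least $2^{\varphi_i}$. ∎

### 4.2 Main Probabilistic Bound

Consider $k\ge1$ independent slots of height $t$. Their types are fixed and may come from different templates. A *scheme* for these slots consists of:

- a memory of $k2^{\beta_t}$ cells;
- an advice string $\Phi$ of a fixed length of at most $k/2^{11}$ bits;
- a deterministic query algorithm.

The memory and the advice are arbitrary functions of all the contents. The algorithm receives a slot number $r$, a query $y$ to that slot, and $\Phi$. It probes the memory and must always return the answer. The *cost* of the scheme is the expected number of probes, over the contents, a uniform $r$, and $y$.

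**Theorem 7.** *If $w\ge2^{10}$, every scheme for slots of height $t$ has cost at least $t/2$.*

*Proof.* The case $t=0$ is trivial. Given a scheme for height $t\ge1$, we construct a scheme for $kN_t$ slots of height $t-1$ whose cost is smaller by at least $1/2$. The memory stays the same, which is allowed because $kN_t2^{\beta_{t-1}}=k2^{\beta_t}$.

Write $\beta=\beta_t$ and $M=2^{\beta/2+4}$. Let $\alpha=\alpha(\Phi,r,y)$ be the first cell probed, with $\alpha=\bot$ if there is no probe. Let $i$ be the child chosen by slot $r$.

**Step 1: the advice says little about a typical slot.** Call the joint law of $(\Phi,r,i,y)$ the *real* law. In the *ideal* law, $(\Phi,r)$ has the same distribution, but given this pair, $i$ and $y$ are independent and uniform.

Let $Z_r$ denote the contents of slot $r$. By Lemma 6(1), the Kullback–Leibler divergence of the real law from the ideal law is the mutual information between $\Phi$ and $(i,y)$ given $r$. By data processing and the independence of the slots, this is at most

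$$\frac1k\sum_{r=1}^kI(\Phi;Z_r)\le\frac{H(\Phi)}k\le2^{-11}.$$

By Pinsker's inequality, the two laws are within total variation distance $1/64$.

Consider the event that $\alpha=\bot$ and the output is not in the subtree of $v_i$. Its real probability is zero. Its ideal probability is at least $\frac78\,\mathbb P_{\rm ideal}(\alpha=\bot)$. Therefore

$$\mathbb P_{\rm ideal}(\alpha=\bot)\le\frac1{56}. \tag{2}$$

**Step 2: the first probe usually depends little on the relevant bits.** Fix $\Phi$ and $r$. For $0\le j\le8$, let $P_j$ be the law of $\alpha(\Phi,r,y')$ when $y'$ is uniform subject to $y'^{(j)}=y^{(j)}$. Call a cell $x$ *good* if

$$P_i(x)\le M\max\{P_{i-1}(x),\,2^{-\beta}\}. \tag{3}$$

The set of good cells depends only on $\Phi$, $r$, $i$ and $y^{(i)}$.

Let $y$ be uniform, and put $L_j=-\log P_j(\alpha)$ and $\tilde L_j=\min\{L_j,\beta\}$. Given $y^{(j)}$, the variable $\alpha$ has law $P_j$. Hence

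$$\mathbb E\big[2^{L_j-L_{j-1}}\,\big|\,y^{(j)}\big]=\sum_{x:\,P_j(x)>0}P_{j-1}(x)\le1.$$

Write $z^+=\max\{z,0\}$. Since $z^+\le2^z$, it follows that $\mathbb E(\tilde L_j-\tilde L_{j-1})^+\le\mathbb E(L_j-L_{j-1})^+\le1$. Also $\tilde L_0-\tilde L_8\le\beta$, so telescoping gives

$$\sum_{j=1}^8\mathbb E(\tilde L_{j-1}-\tilde L_j)^+\le\beta+8.$$

If $\alpha$ violates (3), then $\tilde L_{i-1}-\tilde L_i>\log M$. Under the ideal law, $i$ is uniform and independent of $y$. By Markov's inequality, a violation therefore has ideal probability at most $(\beta+8)/(8\log M)=1/4$. Together with (2), this gives

$$\mathbb P_{\rm real}(\alpha\text{ is a good cell})\ge1-\frac14-\frac1{56}-\frac1{64}>\frac23. \tag{4}$$

**Step 3: a sample of cells is added to the advice.** Condition on the child and the core of each of the $k$ slots, and build them into the algorithm. What remains random is a family of $kN_t$ independent slots of height $t-1$ with known types. A random query to this family is a random query to the original one.

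By Lemma 6(2), the law $P_{i-1}$ for slot $r$ is now determined by $\Phi$. Call it $Q_r$. Let $\mu$ be the equal mixture of $\frac1k\sum_rQ_r$ and the uniform distribution on the $k2^\beta$ cells. By (3), every good cell satisfies

$$P_i(x)\le2Mk\,\mu(x). \tag{5}$$

Using shared randomness, draw $16Mk$ independent samples from $\mu$. Append the contents of the sampled cells to the advice, with a dummy word for each $\bot$. The query algorithm can compute their addresses from $\Phi$ and the shared randomness.

The new advice has at most $17Mkw\le2^{\beta/2+9}kw$ bits. We have $N_t=2^{2\beta/3}$ and $2^{\beta/6}\ge w^3\ge2^{20}w$. So the length is at most $kN_t/2^{11}$, as required.

**Step 4: the first probe is steered into the sample.** The new algorithm translates its query into a pair $(r,y)$ and discards the lowest $\varphi_i$ bits of $y$. It then proceeds as follows.

1. Draw $x$ from $P_i$.
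2. If $x$ is a good cell, go through the samples in order. Accept each good sample $x'$ with probability $P_i(x')/(2Mk\mu(x'))$, which is at most 1 by (5). Replace $x$ by the first accepted sample, if there is one.
3. Draw $y'$ uniformly subject to $y'^{(i)}=y^{(i)}$ and $\alpha(\Phi,r,y')=x$.
4. Run the old algorithm on $(r,y')$. If a sample was accepted, take the result of the first probe from the advice.

By Lemma 6(3), the answer is always correct.

To compute the cost, fix the contents, $r$ and $y^{(i)}$. Let $p$ be the total $P_i$-probability of the good cells. Each sample is accepted with probability $p/(2Mk)$, and an accepted sample has law $P_i$ conditioned on being good. The replacement therefore leaves the law of $x$ equal to $P_i$. It follows that $y'$ is uniform given its prefix, just as $y$ is. So the simulated run has exactly the distribution of an original run.

One probe is saved with probability at least

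$$p\,(1-e^{-8p})\ge p-\frac1{8e}>p-\frac16.$$

Now average over everything, including the children and cores. By Lemma 6(3), the mean of $p$ is the probability in (4). Thus the expected saving exceeds $\frac23-\frac16=\frac12$.

Finally, fix the children, the cores and all coins to values for which the cost is at most its average. This gives a deterministic scheme for height $t-1$ and completes the induction. ∎

### 4.3 Proof of Asymptotic Complexity

To prove Theorem 2, we build slots out of the gaps of $A$. The first step is to group scales that are about equally frequent.

Within block $b$, for each integer $\kappa\ge0$, the scales with $2^{-\kappa-1}<p_b(s)\le2^{-\kappa}$ form a *class*. Let $m_i$ be the number of scales in the class of gap $G_i$. The following estimate is proved in Appendix A.

**Lemma 8.** $\ \frac1n\sum_i\log m_i\ge\frac12H_\lambda(A)-3$.

*Proof of Theorem 2.* A scale for the parameter $c\lambda$ consists of $c$ scales for $\lambda$. Hence $H_{c\lambda}(A)\ge H_\lambda(A)-\log c$. If $c\lambda>w$, there is nothing to prove. Otherwise, replacing $\lambda$ by $c\lambda$, we may assume that the index has at most $n2^\lambda$ cells.

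**Step 1: a height for each class.** A template of height $t$ has $V_t=(8^{t+1}-1)/7$ nodes. Put $d_t=6\cdot3^t+1$. To a class with $m$ scales, assign the largest $t$ such that $V_td_t\le m$. Since $V_td_t\le8\cdot24^t$ for all $t$, we have $t\ge\frac15\log m-2$. Also $t\le\log w$.

We discard three kinds of gaps:

- those of the last block, if it is incomplete;
- those in classes with $2^{-\kappa}<w^{-2}$, which make up at most a $1/w$ fraction of all gaps;
- those in classes for which $t$ does not exist or $8^t<8c$, so that $m=O(1)$.

As $m_i\le w$, the discarded gaps contribute $O(1)$ to the average in Lemma 8.

A remaining class satisfies $8^t\beta_t\le(m-1)\lambda\le w\le c\log n$. Consequently

$$\sigma_tR\le2^{\beta_t}\le n^{1/8}. \tag{6}$$

**Step 2: templates.** Sort the scales of a remaining class and cut the list into runs of $V_td_t$ scales. Drop the remainder, which is at most half of the list. Split each run into $d_t$ *families* according to position modulo $d_t$. A family has $V_t$ scales, and exponents from two different scales in it differ by more than $(d_t-1)\lambda=\beta_t$.

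Let $u$ be the power of two in $[n^{1/4},2n^{1/4})$. A *bundle* is a set of $u$ gaps in the block that have the same exponent. Each scale of the class has more than $2^{-\kappa-1}B$ gaps and at most $\lambda$ exponents. For large $n$, the number of disjoint bundles that it supplies is therefore at least

$$2^{-\kappa-1}B/u-\lambda\ \ge\ \lceil2^{-\kappa-2}B/u\rceil.$$

From each family we form $\lceil2^{-\kappa-2}B/u\rceil$ templates, each with one bundle from every scale of the family. Bundles are assigned to nodes in preorder, by decreasing exponent. A node $v$ whose bundle has exponent $e_v$ gets the label $\ell_v=e_v+2\lambda$. Its slots then have length $R\,2^{e_v}$.

For each template, create $8^tu/(4\sigma_tR)$ independent slots of the root type, which we call *root slots*. By (6), this number is a positive integer.

Each leaf slot is meant to hold $R$ gaps. Let $n_t$ be $R$ times the total number of leaf slots inside root slots of height $t$, over all blocks. A template contributes $8^tu/4\ge\frac7{32}V_tu$ to $n_t$. The bundles in use contain at least $\frac12\cdot\frac14$ of the gaps of their class. So each remaining class contributes at least $1/40$ of its number of gaps. By Lemma 8,

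$$\sum_tn_t\le n,\qquad\sum_t\frac{n_t}n\,t\ \ge\ \frac{H_\lambda(A)}{400}-O(1). \tag{7}$$

**Step 3: the random array.** We tile each root slot with gaps, recursively.

- A leaf slot of type $v$ is cut into $R$ gaps of length $2^{e_v}$. We call these *leaf gaps*.
- An internal slot of type $v$ is *defective* if its core lies within its first or last $2^{e_v}$ points. This has probability $2/R$. A defective slot is cut into $R$ gaps of length $2^{e_v}$, and its contents are ignored.
- In any other internal slot, the subslots of the core are tiled recursively. The stretch on each side of the core has length at least $2^{e_v}$. It is cut into gaps of length $2^{e_v}$, the last of which absorbs the remainder.

In every case, a slot of type $v$ itself uses at most $R$ gaps, all of exponent exactly $e_v$. We charge them to the bundle of $v$.

Consider a type of height $j$. A root slot of height $t$ contains at most $\sigma_t$ slots of that type. On average it contains $\sigma_t/(\sigma_j8^{t-j})\le\sigma_t/8^t$ of them. By (6), the charge to a bundle is thus a sum of independent variables in $[0,n^{1/8}]$, and its mean is at most $u/4$. By the Chernoff bound, the charge exceeds $u$ with probability at most $(e/4)^{n^{1/8}}$. There are at most $n$ bundles, so the probability that any bundle *overflows* is at most $1/w$.

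If there is an overflow, set $A'=A$. Otherwise, construct $A'$ block by block, starting from the key 0. In each block, first lay out the tiled root slots. Then, for every unused gap of that block of $A$, append a gap of length $2^e$, where $e$ is its exponent.

The array $A'$ has exactly the profile of $A$. Its last key is less than $\sum_i2^{e_i+1}\le2(X_n-X_0)<2^w$. Hence $A'\in\mathcal C(A)$.

**Step 4: from the index to a scheme.** Let $T$ be the query time of the given index on the random array $A'$, for $q\sim f_{A'}$. Let $E_t$ be the event that there is no overflow and $q$ lies in a leaf gap of a root slot of height $t$. These events are disjoint.

Fix $t$ with $n_t\ge n/w^2$. Also fix the coins of the index and the contents of all root slots of other heights. We construct a scheme, with no advice, for the $k=n_t/(\sigma_tR)$ root slots of height $t$. Its memory holds:

- the index for $A'$ and an overflow flag;
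- the starting point in $A'$ of each root slot;
- for each gap of $A'$, whether it is a leaf gap, and if so its type;
- the child and the core of every internal slot.

This takes $n2^\lambda+O(n)$ cells, while a scheme is allowed $k2^{\beta_t}=n_t2^{4\lambda}\ge n2^{2\lambda}$.

On query $(r,y)$, the scheme alternates between two procedures, one probe at a time, until one of them answers. The first follows the stored children and cores, and always answers within $O(t)$ probes. The second runs only if there is no overflow. It adds $y$ to the starting point of slot $r$ and uses the index to find the gap containing the result. If that is a leaf gap, it returns the gap's type.

The second procedure answers, and does so correctly, unless there is an overflow or $y$ lies in a defective slot. In those cases it gives no answer. They have probability at most $1/w+2t/R$, so they add $O(1)$ to the cost.

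Each leaf gap under consideration is queried with probability $1/n_t$ by the scheme and with probability $1/n$ under $f_{A'}$. In both cases the point is uniform in the gap. Applying Theorem 7 and averaging over what we fixed, we obtain

$$\frac t2\le\frac{2n}{n_t}\,\mathbb E[T\mathbf 1_{E_t}]+O(1).$$

Heights with $n_t<n/w^2$ contribute $O(1)$ to the second sum in (7). Summing over the other heights gives

$$\mathbb E[T]\ge\sum_t\frac{n_t}n\cdot\frac t4-O(1)\ge\frac{H_\lambda(A)}{1600}-O(1).$$

Some outcome $A'$ attains at least this average. ∎

#### 4.3.1 Other query distributions

The second term in (1) protects the LSS index when queries do not follow the data. For a distribution $g$ and an interval $I$, let $D(g,I)$ be the Kullback–Leibler divergence of $g$, conditioned on $I$, from the uniform distribution on $I$.

**Proposition 9.** *Let $A$ be any array and let $q\sim g$.*

1. *Given $q\in I_b$, the expected query time of the LSS index is $O(1+\log(1+D(g,I_b)/\lambda))$.*
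2. *If an interval $I$ contains the keys and the support of $g$, the expected query time is $O(1+\log(1+D(g,I)/\lambda))$.*

The proof is in Appendix B. The index does not need to know $g$, and no probabilistic assumption is made about the keys.

#### 4.3.2 Heavy tails

For distributions with unbounded support, the constant-time bounds in [9] use space $O(n\sqrt{n\log n})$ under finite variance and $O(n\log n)$ under subexponential tails. In our finite universe, heavy tails can make $\rho$ as large as $\Theta(\log n)$. For independent keys, a weak condition on the shape of $f$ removes the dependence on both the tails and $\rho$.

**Proposition 10.** *Suppose that the keys and the query are independent draws from a distribution $f$ on $[0,2^w)$. Suppose also that $[0,2^w)$ can be split into at most $n^{1/3}$ intervals, on each of which $f$ is monotone. Then $O(n)$ words suffice for expected query time $O(1)$.*

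The proof is in Appendix C.

## 5 Analysis and Benchmarking

### 5.1 Bounds for Expected Query Time

**Rate-distortion interpretation.** Let $Y$ be the logarithm of the length of a uniformly random gap, and let $b$ be its block. Let $\mathcal R(\lambda)$ be the infimum of $I(Y;\hat Y\mid b)$ over estimates $\hat Y$ with $|\hat Y-Y|\le\lambda$. The scale provides one such estimate, and any such estimate leaves at most three possible scales. Therefore

$$H_\lambda(A)-\log3\le\mathcal R(\lambda)\le H_\lambda(A).$$

The optimal query time for a profile is thus $\Theta(1+\mathcal R(\lambda))$. Space sets the permitted distortion, and time is proportional to the rate.

**Relation to Rényi entropy.** Consider the array with $|G_i|=\lfloor n^{i/n}\rfloor$. Its matched distribution has Rényi divergence $(1-o(1))\log n$ from uniform. However, each block contains at most two scales, so every array with this profile is searched in constant expected time. By contrast, Theorem 3 with $\rho=\frac12\log n$ gives distributions of smaller divergence that need time $\Omega(\log\log n)$. Rényi divergence can therefore rank two datasets in the wrong order.

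**Scope of the lower bound.** Theorem 2 concerns the hardest array with a given profile, in the spirit of order-oblivious instance optimality [1]. It does not say that every array with large $H_\lambda$ is hard. No cell-probe bound could say so, because any single array can be built into the query algorithm. The bound is asymptotic, we have not optimized its constants, and we report no experiments.

### 5.2 Comparison with Existing Methods

Table 1 summarizes the closest results.

| Method | Space | Query time | Setting |
|---|---|---|---|
| Optimal predecessor search [15, 16] | $O(n)$ words | $\Theta(\log\log n)$ | Worst case, $2\log n\le w=O(\log n)$ |
| Distance-sensitive search [4] | $O(n\log w)$ bits | $O(\log\log\Delta)$ | $\Delta$ is the ratio of the largest gap to the smallest |
| Equal-split index [9] | $O(n)$ words | $O(1+\rho)$ expected | Stochastic model |
| Piecewise models [8] | $K$ pieces | $\Omega(\log(n/K))$ | Prescribed model class and local search |
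| LSS (Theorem 1) | $O(n\log^\varepsilon n)$ bits | $O(1+H_\lambda)$ expected | Any array, matched queries |
| Any zero-error index (Theorem 2) | $n\operatorname{polylog}n$ words | $\Omega(1+H_\lambda)$ expected | Hardest array of the profile, matched queries |

*Table 1: Space and query time. The last two rows take $w=O(\log n)$ and $\lambda=\lceil\log w\rceil$.*

**Lower bounds for learned indexes.** Croquevielle, Sokolovskii and Heinis [8] bound the approximation error of piecewise models. Their $\Omega(\log(n/K))$ bound is constant when the number of pieces is linear. Alpay and Sarıoğlu [2] give a two-sided entropy bound for indexes that route and correct by comparisons. Theorem 2 places no restriction on the architecture and remains informative at linear and superlinear space.

**Distribution-sensitive search.** Demaine, Jones and Pătraşcu [10] obtained time $O(\log\Delta)$, and Belazzougui, Boldi and Vigna [4] reduced it to $O(\log\log\Delta)$. The long-distance bound in [4] is also the closest antecedent of Proposition 9. Tries of degree $w$ are used to sharpen a distance-sensitive bound in [7].

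We always have $H_\lambda\le\log(2+(\log\Delta)/\lambda)$, and the example in Section 5.1 shows that $H_\lambda$ can be much smaller. On the other hand, the bounds in [4] hold for every query and use less space. The biased predecessor structures of Bose et al. [5] depend on the entropy of the query distribution itself, which is at least $\log n$ for matched queries.

**Probe elimination.** The recursive form of our slots, the use of advice, and the growing number of subproblems come from Pătraşcu and Thorup [15], who extended their bounds to bounded-error algorithms in [16]. Step 1 of Theorem 7 follows information-theoretic round elimination [17]. Step 4 uses rejection sampling as in message compression [6, 12].

In [15], each round shrinks the fraction of queries that are answered. Theorem 7 instead tracks the expected number of probes under one fixed distribution, for arbitrary well-separated labels. Together with the packing in Section 4.3, this gives a tight bound for each profile separately.

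## 6 Conclusions

For static arrays with keys of logarithmic length and matched queries, scale entropy determines the best expected query time that can be guaranteed for a gap profile. One index attains this time for all profiles, and a polylogarithmic increase in space improves it by at most a constant factor. The same analysis gives the optimal dependence on Rényi divergence in the stochastic model of [9], for integer keys.

Several questions remain open. We do not determine the trade-off for a given profile below $n\log^\varepsilon n$ bits, or for longer keys. Our lower bound does not cover strongly skewed workloads. It would also be interesting to know whether time $O(1+H_\lambda)$ can be maintained for predecessor queries under updates, and whether one index can be optimal for classes finer than profiles.

## A Proof of Lemma 8

Fix a block, and let $H$ be the entropy of its scales. Suppose that class $\kappa$ has $m(\kappa)$ scales and contains a fraction $\theta_\kappa$ of the block's gaps. Put $\bar\kappa=\sum_\kappa\theta_\kappa\kappa$. The definition of the classes gives $H\le\bar\kappa+1$ and $\theta_\kappa\le m(\kappa)2^{-\kappa}$.

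Gibbs' inequality, applied with weights $2^{-\kappa/2}$, gives

$$\sum_\kappa\theta_\kappa\log\frac1{\theta_\kappa}\le\frac{\bar\kappa}2+\log\sum_{\kappa\ge0}2^{-\kappa/2}\le\frac{\bar\kappa}2+2.$$

Hence

$$\sum_\kappa\theta_\kappa\log m(\kappa)\ge\bar\kappa-\sum_\kappa\theta_\kappa\log\frac1{\theta_\kappa}\ge\frac{\bar\kappa}2-2\ge\frac H2-3.$$

Averaging over the blocks, weighted by their numbers of gaps, proves the lemma. ∎

## B Proofs for the Stochastic Model

*Proof of Proposition 9.* For $q\in G_i\subseteq I_b$, put $\psi(q)=\max\{1,\delta_b/|G_i|\}$. If $|G_i|\ge\delta_b$, the time is $O(1)$. Otherwise $0\le\bar s_b-s_i\le1+(\log\psi(q))/\lambda$. In both cases, (1) and Proposition 5 bound the time by

$$O\big(1+\log(1+(\log\psi(q))/\lambda)\big).$$

The block has at most $\min\{B,|I_b|\}$ gaps, and $\delta_b\le w|I_b|/B+1$. Each gap contributes at most its length plus $\delta_b$ to the sum of $\psi$. Thus $\sum_{q\in I_b}\psi(q)\le(w+2)|I_b|$. By Gibbs' inequality,

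$$\mathbb E[\log\psi(q)\mid q\in I_b]\le D(g,I_b)+\log(w+2).$$

Since $\log(w+2)=O(\lambda)$, Jensen's inequality gives the first claim.

The chain rule for divergence gives $\sum_bg(I_b)D(g,I_b)\le D(g,I)$. Queries outside all blocks take constant time. Another application of Jensen's inequality gives the second claim. ∎

**Repeated keys.** In the stochastic model, we handle repetitions using $O(n)$ words. If the keys span at most $n$ integers, we tabulate all ranks in that range. Otherwise we remove duplicates and add dummy keys within the same range until there are $n+1$ distinct keys. We store the true rank of each one and build the LSS index on them, with $\lambda=\lceil\log w\rceil$.

*Proof of Theorem 3.* Let $\lambda=\lceil\log w\rceil$.

For the upper bound, let $I$ be an interval of length $U$ that supports $f$ and satisfies $\log(U\rho_f)\le\rho$. By Jensen's inequality,

$$D(f,I)=\mathbb E_{q\sim f}\log(Uf(q))\le\log(U\rho_f)\le\rho.$$

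Conditioning on the keys and applying Proposition 9(2) gives expected time $O(\tau)$.

For the lower bound, put $m=\lfloor\rho/\lambda\rfloor$. We may assume $m\ge2$, since otherwise $\tau=O(1)$. Let the gap lengths of $A$ cycle through $1,2^\lambda,\dots,2^{(m-1)\lambda}$. Then $X_n-X_0\le n^2<2^{w-1}$ and $H_\lambda(A)\ge\log m-O(1)$.

Every $A'\in\mathcal C(A)$ has gaps of length between $1$ and $2^\rho$. Its matched distribution is therefore supported on an interval of length at most $n2^\rho$, and gives each point probability at most $1/n$. Hence $f_{A'}\in\mathcal F_\rho$.

Given an index for independent keys, we construct a randomized index for $\mathcal C(A)$. On input $A'$, draw $n$ independent samples from $f_{A'}$ and build the given index on them. Also store $A'$ and, for each sample in sorted order, its rank in $A'$.

To answer $q$, use the given index to find the last sample that is at most $q$. Then scan $A'$ to the right from that sample, or from the beginning if there is none. The probability that the $j$ gaps just before the gap of $q$ contain no sample is at most $(1-j/n)^n\le e^{-j}$. So the scan takes $O(1)$ expected probes.

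The new index is always correct and has at most $n2^{(c+1)\lambda}$ cells for large $n$. Apply Theorem 2 with the constant $c+1$. For some $A'$, the given index takes expected time at least $(\log m)/1600-O(1)$ on independent keys and a query drawn from $f_{A'}$. Query time is always at least 1, so this is $\Omega(\tau)$. ∎

## C Proof of Proposition 10

We use the index from Appendix B. Split each interval of monotonicity at the places where $f$ crosses a power of two between $2^{-2w}$ and $1$. This gives $O(n^{1/3}w)$ pieces. On each piece, either $f$ varies by a factor of at most two, or $f\le2^{-2w}$.

A block inside a piece of the first kind has $D(f,I_b)\le1$. By Proposition 9(1), its queries take constant expected time. The pieces of the second kind have total probability at most $2^{-w}$.

There remain $O(n^{1/3}w)$ blocks that meet more than one piece. Queries equal to a key, including a dummy key, end by step 2 of Algorithm 1. For the other queries, note that an interval of probability at least $3w/n$ contains no sampled key with probability at most $e^{-3w}$. There are at most $2^{2w}$ intervals. So, except with probability $2^{-w}$, the interior of every gap has probability below $3w/n$.

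In that case, the non-key queries in the remaining blocks have total probability

$$O(n^{1/3}w\cdot B\cdot w/n)=O(w^2n^{-1/6}).$$

Every query takes time $O(\log w)$, so all the exceptional cases together add $o(1)$ to the expected time. ∎
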